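# Representation Costs of Linear Neural Networks: Saturation and Rigidity

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight decay on a sparse linear network induces a regularizer on linear predictors. We ask which regularizers can be approached in this way when depth and width are unrestricted. For homogeneous single-output networks without shared weights, a sequence of induced regularizers that converges pointwise to a continuous function is eventually constant. Moreover, it is decidable whether a given semialgebraic regularizer is induced by any such network. Both results rest on a bound for the exact rank of each layer at local minima of the weight norm, valid for every sparsity pattern. In particular, at a local maximum of the normalized margin $\gamma$, every layer from $2\log_2(1/\gamma)+3$ onward has rank one, and this threshold is optimal up to three layers.

## 1 Introduction

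When a network is trained with an $l_2$ penalty on its weights, the architecture decides which predictors are cheap. If an architecture $\mathcal N$ with weights $w$ computes the linear predictor $F(w)\in\mathbb R^n$, the price of a predictor $\beta$ is its *representation cost*

$$R_{\mathcal N}(\beta)=\min\{\|w\|_2^2: F(w)=\beta\}. \tag{1}$$

Dai, Karzand and Srebro [2] posed the design problem: given a regularizer, find an architecture whose cost is an increasing function of it. For networks without shared weights they solved it for $k$-support norms and many group quasi-norms. They also proved that it has no solution for elastic nets, or for $l_p$ with $2/p\notin\mathbb N$.

These results concern exact equality, although a close approximation would serve a designer equally well. The supply of architectures is unlimited. Already on three inputs, infinitely many induced regularizers lie between $l_2$ and $l_1$ (Section 4.3). It is therefore natural to ask: *which regularizers are limits of induced ones?* One might expect additional layers to give finer and finer control.

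We show that they do not. In the first part (Section 3), we prove that the effect of depth on the cost of a predictor stops completely after an explicit number of layers. In the second part (Section 4), we deduce that the design problem is a finite search, and that a continuous regularizer can be approximated arbitrarily well only if it is induced exactly. Table 1 lists the results.

| Question | Answer | Result |
| --- | --- | --- |
| Rank of layer $l$ at a local maximum $\gamma$ of the margin | $O(\gamma^{-2/(l-1)})$, tight | Theorems 1, 3 |
| Layers that matter for a $\pm1$ vector on $s$ inputs of mixing depth $M$ | About $M\log_2 s$ | Theorem 4 |
| Induced regularizers obeying a given Hölder bound | Finitely many | Theorem 5 |
| Is a given semialgebraic regularizer induced? | Decidable | Corollary 6 |
| Continuous limits of induced regularizers | No new ones | Theorem 7 |

Table 1: **What unbounded depth and width can do**

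**Further related works**: The costs of fully connected and diagonal linear networks were computed in [4]. See [8] for more general smooth parameterizations of sparse penalties and [11] for a recent general framework. The closest result to our design theorems is [2, Lemma 51]: with two inputs, every architecture induces some $l_{2/d}$ quasi-norm. This settles our question for $n=2$, but no such list is known for $n\ge3$.

Rank-one layers are known to emerge in fully connected linear networks [7], and low-rank bias in the final linear layers of more general networks [9]. Those arguments use the matrix balance relation $W_{l+1}^TW_{l+1}\approx W_lW_l^T$, which fails under a sparsity pattern. For deep fully connected ReLU networks, [14] bounds an average of stable ranks, and [5] shows that most layers are close to low-rank matrices. Approximate statements of this kind cannot show that a cost stops changing. We need the exact rank, and we obtain it from second-order optimality.

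## 2 Setup

We use the homogeneous single-output networks without shared weights of [2]. An *architecture* $\mathcal N$ of depth $d$ is a finite graph with layers $N_0=[n],N_1,\dots,N_d=\{O\}$. Edges join consecutive layers, and every node lies on a path from an input to $O$. Each edge $uv$ has its own weight $w_{uv}$. The weights entering $N_l$ form the matrix $W_l$, and $F(w)=(W_d\cdots W_1)^T$.

To compare different depths, we normalize the cost:

$$h_{\mathcal N}(\beta):=\big(R_{\mathcal N}(\beta)/d\big)^{d/2}=\min\Big\{\prod_{l=1}^d\|W_l\|_F: F(w)=\beta\Big\}. \tag{2}$$

The equality follows by rescaling the layers and applying the AM-GM inequality. We call $h$ *inducible* if $h=h_{\mathcal N}$ for some $\mathcal N$. If $h$ is positively homogeneous of degree one and $h(e_1)=1$, this is equivalent to $h$ being the induced complexity measure of $\mathcal N$ in the sense of [2]. Appending a path above $O$ does not change $h_{\mathcal N}$, and we do so whenever more layers are needed.

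For a node $v$, let $S_v$ be the set of inputs with a path to $v$. The *mixing depth* of $S\subseteq[n]$ is the first $l\ge1$ such that $S\subseteq S_v$ for some $v\in N_l$ [2].

**Definition 2.1 (Truncation).** A non-input node $v$ and its ancestors form an architecture with inputs $S_v$ and output $v$. Let $h_v$ be its normalized cost, with $h_v(\beta)=\infty$ if $\operatorname{supp}\beta\not\subseteq S_v$. The *truncation* at layer $D$ is $h^{(D)}_{\mathcal N}=\min_{v\in N_D}h_v$.

A node can pass its value to a successor with weight one. Hence $h^{(D)}_{\mathcal N}$ is non-increasing in $D$, and it equals $h_{\mathcal N}$ for $D\ge d$.

**Definition 2.2 (Locally minimal weights).** Weights $w$ with $\beta=F(w)\neq0$ are *locally minimal* if they locally minimize $\|w\|_2^2$ on $F^{-1}(\beta)$. Their *slope* is

$$\Lambda(w)=\prod_{l=1}^d\|W_l\|_F\cdot\Big(\sum_{i\in\operatorname{supp}\beta}\frac{f_i^2}{\beta_i^2}\Big)^{1/2},\qquad f_i=\frac{\|W_1e_i\|_2^2}{\|W_1\|_F^2}. \tag{3}$$

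For any loss $L$ and $\eta>0$, every local minimum of $L(F(w))+\eta\|w\|_2^2$ with $F(w)\ne0$ is locally minimal. If $w$ attains (1) and $h_{\mathcal N}$ is differentiable at a $\beta$ of full support, then $\Lambda(w)=\|\nabla h_{\mathcal N}(\beta)\|_2$, which explains the name.

**Notation:** $\beta_{\min}$ is the smallest nonzero $|\beta_i|$, and $\beta^{-i}$ is $\beta$ with its $i$th entry set to zero. The all-ones vector is $\mathbf 1$, Euler's number is $\mathrm e$, and $\sigma_1\ge\sigma_2\ge\cdots$ are singular values. The proofs are in the supplementary materials.

## 3 Saturation analysis

### 3.1 Ranks of locally minimal weights

**Theorem 1.** *Let $w$ be locally minimal in any architecture, with slope $\Lambda$. Then for $2\le l\le d$,*

$$\operatorname{rank}W_l\le1+\Big(\frac{l}{l-1}\Big)^2\big(\Lambda^{2/(l-1)}-1\big).$$

*In particular, $\operatorname{rank}W_l=1$ whenever $l\ge2\log_2\Lambda+3$.*

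The bound involves neither the input dimension, the widths, the depth nor the sparsity pattern. In classification, the slope is controlled by the margin.

**Corollary 2.** *Let $(x_j,y_j)$ be finitely many examples with $\|x_j\|_2\le1$ and $y_j=\pm1$. Let $w$ locally minimize $\|w\|_2^2$ subject to $y_j\langle F(w),x_j\rangle\ge1$ for all $j$, and let $\gamma=1/\prod_l\|W_l\|_F$ be its normalized margin. Then Theorem 1 holds with $1/\gamma$ in place of $\Lambda$.*

Both statements are nearly optimal.

**Theorem 3.** *For all $l,r\ge2$, there are an architecture and weights attaining (1) with $\operatorname{rank}W_l=r$ and $\Lambda^2=r^l/(r-1)$. Thus $\operatorname{rank}W_l\ge\Lambda^{2/(l-1)}-2$, and for $r=2$ the layer $l=2\log_2\Lambda$ has rank two. For suitable data, a multiple of these weights satisfies the hypothesis of Corollary 2 with $1/\gamma$ arbitrarily close to $\Lambda$.*

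Stationarity alone does not suffice. Take $n=d$, connect each node below the last hidden layer to all nodes of the next layer except the one with the same index, and set

$$W_l=\frac{\mathbf 1\mathbf 1^T-I}{\sqrt{n(n-1)}}\quad(l<d),\qquad W_d=\frac{\mathbf 1^T}{\sqrt n}.$$

By symmetry these weights satisfy the Lagrange conditions for (1). They have $\Lambda^2=(1+\frac1{n-1})^{n-1}<\mathrm e$, yet every layer but the last has rank $n$. Gradient flow is in general only guaranteed to reach stationary points [10, 15], so Corollary 2 makes no claim about its limit.

### 3.2 Layers beyond the mixing depth

With two inputs, the layers above the mixing depth have no effect on the cost [2]. With more inputs they can have an effect, but only over a bounded range.

**Theorem 4.** *For every architecture $\mathcal N$ and every $\beta\neq0$,*

$$h_{\mathcal N}(\beta)=h^{(D)}_{\mathcal N}(\beta)\quad\text{whenever}\quad D\ge2\log_2\frac{h_{\mathcal N}(\beta)}{\beta_{\min}}+3 .$$

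*If $\operatorname{supp}\beta$ has size $s$ and mixing depth $M$, it suffices that $D\ge M\log_2s+2\log_2(\|\beta\|_\infty/\beta_{\min})+3$.*

*Conversely, let $s$ be even and $M<D<(M-1)\log_2s+1$. Then there is an architecture on $s$ inputs in which $[s]$ has mixing depth $M$ and $h^{(D)}_{\mathcal N}(\mathbf 1)<h^{(D-1)}_{\mathcal N}(\mathbf 1)$.*

## 4 Parameterization design with unbounded depth

Theorem 4 deteriorates as a coordinate of $\beta$ approaches zero, so it does not by itself determine a regularizer on all of $\mathbb R^n$. We now show that deep layers can matter only by making the regularizer very steep at a coordinate hyperplane.

### 4.1 Architecture design is a finite problem

**Definition 4.1.** Let $K\ge1$ and $0<\alpha\le1$. A function $h$ is *$(K,\alpha)$-regular* if $h(\beta)-h(\beta^{-i})\le K|\beta_i|^\alpha$ for all $i$ and all $\beta$ with $\|\beta\|_2\le1$.

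**Theorem 5.** *Let $n\ge2$ and $D=\lceil\frac4\alpha\log_2(50nK)\rceil+7$. If $h_{\mathcal N}$ is $(K,\alpha)$-regular, then $h_{\mathcal N}=h^{(D)}_{\mathcal N}$. Moreover, the same function is induced by an architecture of depth $D\lceil\log_2(n+1)\rceil$ with at most $n2^{Dn^2}$ nodes in each layer. In particular, only finitely many inducible functions on $\mathbb R^n$ are $(K,\alpha)$-regular.*

Enumerating architectures will find a design if one exists. Theorem 5 tells the search when to stop.

**Corollary 6.** *There is an algorithm with the following behavior. Its input is a semialgebraic function $h:\mathbb R^n\to\mathbb R$, given by a first-order formula with rational coefficients. It returns an architecture with $h_{\mathcal N}=h$, or correctly reports that none exists.*

We make no claim that this algorithm is efficient.

### 4.2 Rigidity of induced complexity measures

The next theorem answers the question of the introduction.

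**Theorem 7.** *Let $\mathcal N_1,\mathcal N_2,\dots$ be architectures on $n$ inputs, of arbitrary depths and widths. If $h_{\mathcal N_k}$ converges pointwise to a continuous function $h:\mathbb R^n\to\mathbb R$, then $h_{\mathcal N_k}=h$ for all sufficiently large $k$.*

**Corollary 8.** *Let $h$ be continuous, positively homogeneous of degree one, and positive away from $0$. There is $\epsilon>0$ such that, for every architecture $\mathcal N$ and every $c>0$,*

$$c\,h\le h_{\mathcal N}\le(1+\epsilon)\,c\,h\quad\text{implies}\quad h_{\mathcal N}=h/h(e_1).$$

Thus every impossibility result for exact design of such a regularizer is also an impossibility result for approximate design. Also, an inducible regularizer cannot be adjusted by an arbitrarily small amount.

### 4.3 Limits of rigidity

Continuity cannot be dropped from Theorem 7. On $\mathbb R^3$, consider

$$h_k(\beta)=\min\Big\{\|\beta\|_1,\ \big(\|(\beta_1,\beta_2)\|_2^{2/k}+|\beta_3|^{2/k}\big)^{k/2}\Big\},\qquad k\ge2.$$

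These functions are inducible by [2, Theorems 2 and 9] and Lemma 12 below, and they lie between $l_2$ and $l_1$. They converge to $\|\beta\|_1$ where $\beta_3\neq0$ and to $\|\beta\|_2$ where $\beta_3=0$. The limit is discontinuous, so infinitely many of them are distinct.

Rigidity also fails with shared weights. Join input 1 to the output by $k$ two-edge paths, each with weights $(a,c)$, and input 2 by $k+1$ such paths, each with weights $(b,c)$. Scaled to equal one at $e_1$, the induced norm is $(\beta_1^2+(\frac{k}{k+1})^2\beta_2^2)^{1/2}$. It tends to $l_2$ without reaching it.

## 5 Conclusion

Without shared weights, the regularizers induced by homogeneous single-output linear networks form a closed discrete set among continuous regularizers. The reason is that optimal weights collapse exactly to rank one after a number of layers logarithmic in their slope. We do not know the best size bounds in Theorem 5, or the complexity of the problem in Corollary 6. Networks with several outputs, skip connections or nonlinear activations are outside our analysis.

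# A Supplementary materials: basic properties of normalized costs

We first collect what we use from [2] (Theorem 36 and Lemmas 37, 39, 40 and 44 there).

**Lemma 9 ([2]).** *Let $h=h_{\mathcal N}$, where $\mathcal N$ has depth $d$.*

*(a) $h$ is positively homogeneous of degree one, depends only on the $|\beta_i|$, and is non-decreasing in each of them. If $\beta\ge0$, then (1) is attained by non-negative weights.*

*(b) $\|\beta\|_2\le h(\beta)\le\|\beta\|_{2/d}$.*

*(c) The restriction of $h$ to a nonzero coordinate subspace is inducible.*

We also use Hölder's inequality for Schatten quasi-norms, which is the lower bound in [2, Theorem 1]:

$$\sum_j\sigma_j(A_1\cdots A_m)^{2/m}\le\prod_{l=1}^m\|A_l\|_F^{2/m}. \tag{4}$$

**Lemma 10.** *If $\mathcal N$ has depth $d\ge2$, then $h_{\mathcal N}^{2/d}$ is subadditive. Every inducible function is continuous, and is $(K,\alpha)$-regular for some $K$ and $\alpha$.*

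*Proof.* By Lemma 9(a) it suffices to consider $\beta,\delta\ge0$, with non-negative optimal weights $a,b$. Put $w_e=(a_e^2+b_e^2)^{1/2}$ on each edge $e$. Along any input-output path, $\prod w_e\ge\prod a_e+\prod b_e$: use Cauchy-Schwarz on two of the edges and $w_e\ge\max(a_e,b_e)$ on the others. Hence $F(w)\ge\beta+\delta$, and monotonicity gives $R_{\mathcal N}(\beta+\delta)\le R_{\mathcal N}(\beta)+R_{\mathcal N}(\delta)$.

Together with Lemma 9(b), this gives

$$|h_{\mathcal N}(\beta)^{2/d}-h_{\mathcal N}(\beta')^{2/d}|\le\sum_i|\beta_i-\beta_i'|^{2/d}.$$

Continuity follows. On the unit ball $h_{\mathcal N}^{2/d}\le n$, and $t\mapsto t^{d/2}$ is Lipschitz on $[0,n]$. So regularity holds with $\alpha=2/d$. $\square$

Call an architecture *narrow* if each layer has at most $n$ nodes. Up to relabeling hidden nodes, there are at most $2^{Dn^2}$ narrow architectures of depth $D$. Let $\mathcal G_{n,D}$ be the finite set of pointwise minima of nonempty collections of their normalized costs. The next lemma is the usual Carathéodory argument (compare [6, 12]).

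**Lemma 11.** *If $\mathcal N$ has $n$ inputs and depth $D$, then $h_{\mathcal N}\in\mathcal G_{n,D}$.*

*Proof.* Let $g$ be the minimum of $h_{\mathcal B}$ over the narrow sub-architectures $\mathcal B$ that contain all inputs. Clearly $h_{\mathcal N}\le g$.

Let $\beta$ have full support. Among the weights attaining (1), choose those that use the fewest hidden nodes. Suppose that they use more than $n$ nodes in some layer. For each such node $v$, let $b_v\in\mathbb R^n$ be the contribution to $\beta$ of the paths through $v$. There is a nontrivial relation $\sum_vc_vb_v=0$.

Multiply all weights incident to $v$ by $\sqrt{1+tc_v}$. This preserves $F(w)$. The squared norm is affine in $t$ and minimal at $t=0$, so it is constant. Moving $t$ until a factor vanishes removes a node, which is a contradiction.

By optimality, every nonzero weight lies on an input-output path of nonzero weights. So the nonzero weights form a narrow sub-architecture containing all inputs, and $g(\beta)=h_{\mathcal N}(\beta)$. Continuity extends this to all $\beta$. $\square$

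**Lemma 12.** *Let $n,D\ge2$ and $\nu=\lceil\log_2(n+1)\rceil$. Let $\mathcal B_1,\dots,\mathcal B_k$ be architectures of depth $D$ on $[n]$. Place them side by side, sharing only the inputs, and join their outputs by separate paths to a common output in layer $\nu D$. The resulting architecture $\mathcal N$ satisfies $h_{\mathcal N}=\min_ah_{\mathcal B_a}$.*

*Proof.* Let $g=\min_ah_{\mathcal B_a}$ and $\rho=g^{2/(\nu D)}$. Take $\beta,\delta$ with $\rho(\beta)\ge\rho(\delta)$. Apply Lemmas 10 and 9(b) to a branch that attains $g(\beta)$, and use $|\delta_i|\le g(\delta)$:

$$\rho(\beta+\delta)^\nu\le\rho(\beta)^\nu+\sum_i|\delta_i|^{2/D}\le\rho(\beta)^\nu+n\rho(\delta)^\nu\le(\rho(\beta)+\rho(\delta))^\nu .$$

The last step is the binomial theorem with $2^\nu-1\ge n$. So $\rho$ is subadditive. The branches share no edges, hence

$$h_{\mathcal N}(\beta)^{2/(\nu D)}=\min\Big\{\sum_ah_{\mathcal B_a}(\beta^{(a)})^{2/(\nu D)}:\sum_a\beta^{(a)}=\beta\Big\}.$$

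The right side is at least $\rho(\beta)$ by subadditivity, and a single branch attains this value. $\square$

# B Supplementary materials in Section 3.1: ranks

The plan is as follows. First-order optimality makes the squared weights the edge probabilities of a Markov chain through the layers. Second-order optimality shows that a function which survives one step of this chain survives all earlier steps, losing at most a factor $\mathrm e$ in norm. Inequality (4) then limits the dimension of the space of such functions.

## B.1 The Markov chain of locally minimal weights

Let $w$ be locally minimal and $\beta=F(w)$. Rescaling two layers by $t$ and $1/t$ shows that all $\|W_l\|_F$ are equal. Positive multiples of $w$ are locally minimal with the same slope, so we assume $\|W_l\|_F=1$ for all $l$.

If $\beta_i=0$, then column $i$ of $W_1$ vanishes, because shrinking it preserves $F(w)$. We delete these inputs. Define the backward vectors by $\psi^{(d)}=1$ and $\psi^{(l-1)}=W_l^T\psi^{(l)}$. Then $\psi^{(0)}=\beta$ and $\|\psi^{(l)}\|_2\le1$.

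The first assertion below is the familiar balance at each node ([3] and [2, Lemma 38]).

**Lemma 13.** *At each hidden node $v$, the incoming and outgoing squared weights have the same sum $f_v$. Delete the hidden nodes with $f_v=0$. Then every remaining node $u\ne O$ satisfies $0<\psi_u^2\le f_u$, and*

$$P_l(u,v):=\frac{w_{uv}^2}{f_u}=\frac{w_{uv}\psi_v}{\psi_u}\qquad(u\in N_{l-1},\ v\in N_l). \tag{5}$$

*Moreover, the vector $\lambda_i=f_i/\beta_i$ has norm $\Lambda\ge1$.*

*Proof.* Scaling column $i$ of $W_1$ changes only $F(w)_i$, at a nonzero rate. So the constraint gradients are independent, and there is a Lagrange multiplier $\lambda$ with $w=\nabla_w\langle\lambda,F(w)\rangle$. Put $\phi^{(0)}=\lambda$ and $\phi^{(l)}=W_l\phi^{(l-1)}$. The Lagrange condition reads $w_{uv}=\phi_u\psi_v$ on every edge. Therefore

$$\sum_uw_{uv}^2=\psi_v\sum_uw_{uv}\phi_u=\phi_v\psi_v,\qquad\sum_vw_{uv}^2=\phi_u\sum_vw_{uv}\psi_v=\phi_u\psi_u .$$

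So $f_u=\phi_u\psi_u$ at hidden nodes. At inputs, $f_i=\lambda_i\beta_i$, which is positive because column $i$ is nonzero. Hence $\phi_u,\psi_u\neq0$ at all remaining nodes, and (5) follows.

Cauchy-Schwarz applied to $\psi_u=\sum_vw_{uv}\psi_v$ gives $\psi_u^2\le f_u$. Finally, $\|\lambda\|_2=\Lambda$ by (3), and $1=\langle\lambda,\beta\rangle\le\Lambda$. $\square$

The deletions remove only zero rows and columns, so (5) gives $\operatorname{rank}P_l=\operatorname{rank}W_l$. Put $f_O=1$. Let $X_0,\dots,X_d$ be the Markov chain with $\Pr(X_0=i)=f_i$ and transition matrices $P_l$. By balance, $\Pr(X_l=v)=f_v$.

In the next subsection, functions on $N_l$ carry the inner product $\langle\xi,\xi'\rangle=\sum_vf_v\xi(v)\xi'(v)$, with norm $\|\cdot\|$ and mean $\mathbb E$. The matrix $P_l$ maps functions on $N_l$ to functions on $N_{l-1}$ and preserves means.

## B.2 The second-order condition

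**Lemma 14.** *For all functions $\xi_l$ on $N_l$ with $\xi_0=0$ and $\xi_d=0$,*

$$\sum_{l=1}^d\Big(\|P_l\xi_l\|^2-\langle\xi_{l-1},P_l\xi_l\rangle\Big)\ge0. \tag{6}$$

*Proof.* For small $\epsilon$, let $t_l=1+\epsilon\xi_l>0$ and define

$$w'_{uv}=w_{uv}\,\frac{\sqrt{t_{l-1}(u)\,t_l(v)}}{(P_lt_l)(u)}\qquad(u\in N_{l-1},\ v\in N_l).$$

These weights respect the architecture. By (5),

$$\sum_vw'_{uv}\,\psi_v\sqrt{t_l(v)}=\frac{\sqrt{t_{l-1}(u)}}{(P_lt_l)(u)}\sum_vw_{uv}\psi_vt_l(v)=\psi_u\sqrt{t_{l-1}(u)} .$$

Since $t_d=1$, downward induction shows that the backward vectors of $w'$ are $\psi_v\sqrt{t_l(v)}$. Since $t_0=1$, we get $F(w')=\beta$. The other expression for $P_l$ in (5) gives

$$\|w'\|_2^2=\sum_{l=1}^d\mathbb E\,\frac{1+\epsilon\xi_{l-1}}{1+\epsilon P_l\xi_l}.$$

Expand in $\epsilon$. The constant term is $d=\|w\|_2^2$. The linear coefficient is $\sum_l(\mathbb E\xi_{l-1}-\mathbb E\xi_l)=0$. The quadratic coefficient is the left side of (6), which is therefore non-negative. $\square$

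**Lemma 15.** *Let $1\le m\le d-2$. Every $z$ in the range of $P_{m+1}$ satisfies*

$$\|P_1\cdots P_mz\|\ge\Big(\frac m{m+1}\Big)^m\|z\| .$$

*Proof.* Assume $z\ne0$. Write $z=z_m=P_{m+1}z_{m+1}$, and put $z_{l-1}=P_lz_l$ for $l\le m$. In (6), take $\xi_l=c_lz_l$ for $1\le l\le m+1$ and $\xi_l=0$ otherwise. With $c_0=0$, this gives

$$\sum_{l=1}^{m+1}\|z_{l-1}\|^2\,c_l(c_l-c_{l-1})\ge0\quad\text{for all real }c_1,\dots,c_{m+1}. \tag{7}$$

Suppose that $z_{l-1}=0\neq z_l$ for some $1\le l\le m$. Then $c_l=2$, $c_{l+1}=1$, with all other coefficients zero, violates (7). So $z_0,\dots,z_m$ are nonzero.

Now take $c_l=1/\|z_{l-1}\|$. Then (7) becomes

$$\sum_{l=1}^m\frac{\|z_l\|}{\|z_{l-1}\|}\le m+1 .$$

By AM-GM, the product $\|z_m\|/\|z_0\|$ of these $m$ ratios is at most $(\frac{m+1}m)^m$. $\square$

## B.3 Proofs of Theorem 1 and Corollary 2

Fix $1\le m\le d-2$. Let $T$ be the matrix of $P_1\cdots P_m$ in orthonormal coordinates:

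$$T_{iv}=\sqrt{f_i/f_v}\;\Pr(X_m=v\mid X_0=i).$$

This is the matrix classically used to compute the maximal correlation of two random variables [16]. For a set $J$ of inputs, let $T_J$ and $\lambda_J$ be obtained by setting the rows outside $J$ to zero.

**Lemma 16.** *Let $r=\operatorname{rank}W_{m+1}$. Then $\sigma_1(T)\ge1$ and $\sigma_r(T)\ge(\frac m{m+1})^m>1/\mathrm e$. For every $J$,*

$$\sum_j\sigma_j(T_J)^{2/m}\le\|\lambda_J\|_2^{2/m}.$$

*Proof.* The operator $P_1\cdots P_m$ preserves constants, so $\sigma_1(T)\ge1$. The range of $P_{m+1}$ has dimension $r$, so Lemma 15 and the min-max principle give the bound on $\sigma_r(T)$.

By (5), the factors $\psi$ telescope along each path:

$$T=\operatorname{diag}\big(\sqrt{f_i}/\beta_i\big)\,W_1^TW_2^T\cdots W_m^T\,\operatorname{diag}\big(\psi_v/\sqrt{f_v}\big).$$

Row $i$ of $\operatorname{diag}(\sqrt{f_i}/\beta_i)W_1^T$ has Euclidean norm $f_i/|\beta_i|=|\lambda_i|$. The last diagonal matrix has entries of absolute value at most one by Lemma 13. So $T_J$ is a product of $m$ matrices with Frobenius norms at most $\|\lambda_J\|_2,1,\dots,1$. Apply (4). $\square$

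*Proof of Theorem 1.* For $l=d$ the rank is one and $\Lambda\ge1$. Otherwise put $m=l-1$, $r=\operatorname{rank}W_l$ and $a=m/(m+1)$. Lemma 16, with $J$ the set of all inputs, gives

$$1+(r-1)a^2\le\Lambda^{2/m},$$

which is the first claim. If $r\ge2$, then $\Lambda^2\ge(1+a^2)^m\ge(2a)^m>2^{m-2}$, and hence $l<2\log_2\Lambda+3$. $\square$

*Proof of Corollary 2.* The constraints depend only on $\beta=F(w)$, so $w$ is locally minimal. Scale column $i$ of $W_1$ by $t_i$. Then $t=\mathbf 1$ locally minimizes $\frac12\sum_if_it_i^2$ under the linear constraints $y_j\sum_it_i\beta_ix_{ji}\ge1$. So there are multipliers $\mu_j\ge0$, supported on the tight constraints, with

$$f_i=\beta_i\sum_j\mu_jy_jx_{ji}.$$

Summing over $i$ gives $\sum_j\mu_j=1$. Thus the numbers $f_i/\beta_i$ are coordinates of a vector of norm at most one, and (3) gives $\Lambda\le1/\gamma$. $\square$

## B.4 Proof of Theorem 3

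Take $r$ inputs, depth $l+1$, and the architecture formed by the nonzero entries of

$$W_1=\dots=W_{l-1}=\frac I{\sqrt r},\qquad W_l=\frac{\mathbf 1\mathbf 1^T-I}{\sqrt{r(r-1)}},\qquad W_{l+1}=\frac{\mathbf 1^T}{\sqrt r}.$$

All layers have norm one, and $F(w)=b\mathbf 1$ with $b=\sqrt{r-1}\,r^{-(l+1)/2}$. So $\operatorname{rank}W_l=r$ and $\Lambda^2=1/(rb^2)=r^l/(r-1)$. In particular, $\Lambda^{2/(l-1)}\le r^2/(r-1)\le r+2$.

**Global minimality:** Let $w'$ be any weights on this architecture, and let $a=(W'_{l+1}W'_l)^T$. Each row of $W_l'$ has at most $r-1$ nonzero entries, so Cauchy-Schwarz gives $\|a\|_1\le\sqrt{r-1}\,\|W'_{l+1}\|_F\|W'_l\|_F$. Applying AM-GM to $a$ and to each diagonal layer gives

$$\Big(\prod_i|F(w')_i|\Big)^{1/r}\le\frac{\|a\|_1}r\prod_{k<l}\frac{\|W'_k\|_F}{\sqrt r}\le b\prod_{k=1}^{l+1}\|W'_k\|_F. \tag{8}$$

Hence $h_{\mathcal N}(b\mathbf 1)=1$, and $w$ attains (1).

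**Margin:** For $j\in[r]$, let $y_j=1$ and let $x_j$ be the unit vector along $\mathbf 1+\epsilon e_j$, where $\epsilon>0$. Rescale $w$ so that all constraints are tight, and call the resulting predictor $\beta$.

If $\beta+\delta$ is feasible, then $\langle\delta,x_j\rangle\ge0$ for all $j$. The $x_j$ form a basis whose sum is a positive multiple of $\mathbf 1$. So $\sum_i\delta_i\ge c\|\delta\|_2$ for some $c>0$ independent of $\delta$. For small $\delta$ this gives $\prod_i(\beta_i+\delta_i)\ge\prod_i\beta_i$. By (8) and AM-GM, no nearby feasible weights have smaller norm. Finally, $\gamma=b\langle\mathbf 1,x_j\rangle\to b\sqrt r=1/\Lambda$ as $\epsilon\to0$. $\square$

# C Supplementary materials in Section 3.2: truncation

**Lemma 17.** *If weights attaining (1) have $\operatorname{rank}W_D=1$, then $h^{(D)}_{\mathcal N}(\beta)=h_{\mathcal N}(\beta)$.*

*Proof.* Write $W_D=ab^T$ with $\|a\|_2=1$, and choose $v\in N_D$ with $a_v\ne0$. Then $b$ is supported on the predecessors of $v$. The scalar $c=W_d\cdots W_{D+1}a$ satisfies $\|cb\|_2\le\prod_{l\ge D}\|W_l\|_F$.

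Give $v$ the incoming weights $cb$, and keep the weights among its ancestors. Then $v$ computes $cb^TW_{D-1}\cdots W_1=\beta^T$. By (2), $h_v(\beta)\le h_{\mathcal N}(\beta)$. The reverse inequality always holds. $\square$

*Proof of Theorem 4.* Weights attaining (1) are locally minimal. Since $\sum_if_i^2\le1$, their slope is at most $h_{\mathcal N}(\beta)/\beta_{\min}$. Theorem 1 and Lemma 17 give the first claim.

Next, some $v\in N_M$ has $\operatorname{supp}\beta\subseteq S_v$. By Lemma 9(b), $h_{\mathcal N}(\beta)\le h_v(\beta)\le\|\beta\|_{2/M}\le s^{M/2}\|\beta\|_\infty$. This gives the second claim.

For the converse, use two branches that share only the inputs, and join them to an output in layer $D+1$. The first is a diagonal network of depth $M$, continued by a path to layer $D$. Its normalized cost at $\mathbf 1$ is $s^{M/2}$ [2, Theorem 2]. The second merges each half of the inputs in layer 1, and joins the two resulting paths in layer $D$. Its normalized cost at $\mathbf 1$ is $(2^{D-1}s)^{1/2}<s^{M/2}$ [2, Theorem 9]. Below layer $D$, only the first branch has a node reached by all inputs. So $[s]$ has mixing depth $M$, and $h^{(D-1)}_{\mathcal N}(\mathbf 1)=s^{M/2}>h^{(D)}_{\mathcal N}(\mathbf 1)$. $\square$

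# D Supplementary materials in Section 4.1: finite design

## D.1 A deep layer of rank two forces a steep coordinate

**Lemma 18.** *Let $h=h_{\mathcal N}$, and let $w$ attain (1) at a vector $\beta$ with $h(\beta)=1$. Suppose that $\operatorname{rank}W_{m+1}\ge2$ for some $m\ge2$. Then some input $i$ satisfies*

$$0<|\beta_i|\le6\cdot2^{-m/2}\qquad\text{and}\qquad h(\beta)-h(\beta^{-i})\ge\frac{|\beta_i|^{2/m}}{50n}.$$

*Proof.* All layers have norm one and $m\le d-2$, so Section B applies. We first find a small coordinate that the chain still remembers at layer $m$. We then show that this coordinate takes a large share $f_i$ of the first layer.

**Choice of $i$:** Let $J=\{i:|\beta_i|>6\cdot2^{-m/2}\}$. Then $\|\lambda_J\|_2\le2^{m/2}/6$. Lemma 16 gives $2\sigma_2(T_J)^{2/m}\le\|\lambda_J\|_2^{2/m}$, so $\sigma_2(T_J)\le1/6$. It also gives $\sigma_2(T)>1/\mathrm e$. By Weyl's inequality,

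$$\|T-T_J\|_F>\frac1{\mathrm e}-\frac16>\frac15 .$$

Hence some $i\in\operatorname{supp}\beta\setminus J$ has $\tau:=\sum_vT_{iv}^2\ge1/(25n)$.

Let $\mathbb E_i$ denote expectation given $X_0=i$. Define

$$q_l(u)=\Pr(X_0=i\mid X_l=u),\qquad Q_l=q_l(X_l),\qquad Z=\prod_{l=0}^{m-1}Q_l^{1/2}.$$

Given $X_0=i$, each $Q_l$ is almost surely positive. Bayes' rule gives $\tau=\mathbb E_iQ_m$.

**Upper bound on $\mathbb E_iZ$:** Let $C_l=\operatorname{diag}(\sqrt{q_l})$. Summing over paths with (5),

$$\beta_i\,\mathbb E_iZ=(\psi^{(m)})^T(W_mC_{m-1})\cdots(W_1C_0)\,e_i .$$

Each factor satisfies $\|W_{l+1}C_l\|_F^2=\sum_uf_uq_l(u)=f_i$, and $\|\psi^{(m)}\|_2\le1$. So $|\beta_i|\,\mathbb E_iZ\le f_i^{m/2}$.

**Lower bound on $\mathbb E_iZ$:** Let $l<m$ and $q_m(v)>0$. The Markov property gives

$$\Pr(X_l=u\mid X_0=i,X_m=v)=\Pr(X_l=u\mid X_m=v)\,\frac{q_l(u)}{q_m(v)} .$$

Therefore $\mathbb E_i[1/Q_l\mid X_m]\le1/Q_m$. Jensen's inequality gives $\mathbb E_i[\log Q_l\mid X_m]\ge\log Q_m$, and then $\mathbb E_i[Z\mid X_m]\ge Q_m^{m/2}$. Since $m\ge2$, one more application gives $\mathbb E_iZ\ge\tau^{m/2}$.

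**Conclusion:** The two bounds give $f_i\ge\tau|\beta_i|^{2/m}$. Setting column $i$ of $W_1$ to zero represents $\beta^{-i}$. By (2),

$$h(\beta^{-i})\le\sqrt{1-f_i}\le1-\frac{f_i}2\le1-\frac{|\beta_i|^{2/m}}{50n}.\qquad\square$$

## D.2 Proofs of Theorem 5 and Corollary 6

Define

$$g^{(D)}_{\mathcal N}=\min\{h_v:v\in N_D,\ S_v=[n]\},$$

with value $\infty$ if there is no such node. This function is non-increasing in $D$ and is at least $h_{\mathcal N}$. It agrees with $h^{(D)}_{\mathcal N}$ on vectors of full support. By Lemma 11, it belongs to the finite set $\mathcal G_{n,D}\cup\{\infty\}$.

*Proof of Theorem 5.* Let $h_{\mathcal N}(\beta)=1$, so that $\|\beta\|_2\le1$, and let $w$ attain (1). Put $m=D-1\ge4/\alpha$, and suppose that $\operatorname{rank}W_D\ge2$. The input $i$ from Lemma 18 satisfies

$$|\beta_i|^{\alpha/2}\le|\beta_i|^{2/m}\le50nK|\beta_i|^\alpha .$$

Hence $(50nK)^{-2/\alpha}\le|\beta_i|\le6\cdot2^{-m/2}$, and

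$$m\le\frac4\alpha\log_2(50nK)+2\log_26<D-1 .$$

This is a contradiction. So $\operatorname{rank}W_D=1$, and Lemma 17 with homogeneity gives $h_{\mathcal N}=h^{(D)}_{\mathcal N}$.

In particular, $h_{\mathcal N}=g^{(D)}_{\mathcal N}$ on vectors of full support. So $g^{(D)}_{\mathcal N}\in\mathcal G_{n,D}$, and the two functions agree everywhere by continuity. Now apply Lemma 12 to the at most $2^{Dn^2}$ narrow architectures whose minimum is $g^{(D)}_{\mathcal N}$. $\square$

*Proof of Corollary 6.* We use two facts. First-order sentences over the real field with rational coefficients are decidable [13]. Also, if $u,v$ are continuous semialgebraic functions on a compact semialgebraic set and $v$ vanishes wherever $u$ does, then $|v|^N\le c|u|$ for some integer $N\ge1$ and constant $c$ (the Łojasiewicz inequality, [1, Corollary 2.6.7]).

For $n=1$, test whether $h(\beta)=|\beta|$. For $n\ge2$, first test whether $h$ is continuous. If it is not, no architecture exists, by Lemma 10.

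If it is, apply the Łojasiewicz inequality on the unit ball with $u=\beta_i$ and $v=h(\beta)-h(\beta^{-i})$. This shows that $h$ is $(K,1/K)$-regular for some integer $K$. For each $K$ this property is a first-order sentence, so we find such a $K$ by testing $1,2,\dots$ in turn. Theorem 5 then leaves an explicit finite list of architectures. For each of them, the statement $h=h_{\mathcal N}$ is a first-order sentence. $\square$

# E Supplementary materials in Section 4.2: rigidity

*Proof of Theorem 7.* Write $h_k=h_{\mathcal N_k}$. The idea is to find one inducible function that lies above all late $h_k$ and agrees with them on the coordinate hyperplanes. Its regularity then passes to the $h_k$.

We use induction on $n$. For $n=1$, every $h_k$ is $|\beta|$. Let $n\ge2$ and suppose that the claim fails. Passing to a subsequence, assume $h_k\neq h$ for all $k$.

Each set $\mathcal G_{n,D}\cup\{\infty\}$ is finite. By a diagonal argument, we may pass to a further subsequence for which there are functions $g_2\ge g_3\ge\cdots$ with

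$$g^{(D)}_{\mathcal N_k}=g_D\quad\text{for all }k\ge D\ge2 .$$

In particular, $h_k\le g_D$ for $k\ge D$, and so $h\le g_D$.

**The functions $g_D$ converge to $h$:** Let $\beta$ have full support. The sequence $h_k(\beta)$ is bounded. By Theorem 4, there is a $D$ such that $h_k(\beta)=g_D(\beta)$ for all $k\ge D$. So $g_D(\beta)=h(\beta)$ for all large $D$. In particular, $g_D\in\mathcal G_{n,D}$ for all large $D$, and these functions are inducible by Lemma 12.

For general $\beta$, let $\beta_\epsilon$ be obtained by replacing its zero entries by $\epsilon>0$. By Lemma 9(a),

$$h(\beta)\le\lim_{D\to\infty}g_D(\beta)\le\lim_{D\to\infty}g_D(\beta_\epsilon)=h(\beta_\epsilon).$$

Since $h$ is continuous, letting $\epsilon\to0$ gives $g_D(\beta)\to h(\beta)$.

**Agreement on hyperplanes:** By Lemma 9(c), the induction hypothesis applies to both sequences $(h_k)$ and $(g_D)$ on each hyperplane $\{\beta_i=0\}$. So there is a $D_0$ such that $g_{D_0}$ is inducible and $h_k=h=g_{D_0}$ on all $n$ hyperplanes for every $k\ge D_0$.

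**Uniform regularity:** By Lemma 10, $g_{D_0}$ is $(K,\alpha)$-regular for some $K,\alpha$. For $k\ge D_0$ and $\|\beta\|_2\le1$,

$$h_k(\beta)-h_k(\beta^{-i})\le g_{D_0}(\beta)-g_{D_0}(\beta^{-i})\le K|\beta_i|^\alpha .$$

By Theorem 5, these $h_k$ belong to a finite set. One function therefore occurs infinitely often, and it must equal the limit $h$. This contradicts $h_k\ne h$. $\square$

*Proof of Corollary 8.* Rescale so that $h(e_1)=1$. If no $\epsilon$ works, there are inducible functions $h_k\neq h$ and constants $c_k>0$ with $c_kh\le h_k\le(1+\frac1k)c_kh$. Evaluating at $e_1$ shows that $c_k\to1$. So $h_k\to h$ pointwise, which contradicts Theorem 7. $\square$
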